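# A quasi-polynomial 2-approximation for metric capacitated dispersion with a fixed number of unary-encoded side constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the capacitated dispersion problem with metric distances when the selected facilities must also satisfy linear side constraints, such as a budget. For any fixed number of side constraints with polynomially bounded integer coefficients, we give a deterministic quasi-polynomial algorithm that attains at least half of the optimal dispersion. Neither the demand nor any side constraint is violated. The capacities are arbitrary rational numbers, and the side constraints may be equations or inequalities with coefficients of both signs. The ratio cannot be improved unless every problem in NP has a quasi-polynomial algorithm. The running time becomes polynomial when the coefficients are also bounded by a constant. The algorithm rounds a linear program with a small error and then cancels that error with local exchanges, which are set aside in advance by a branching and variable-fixing procedure.

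**KEYWORDS**

approximation algorithm, dispersion problem, knapsack constraints, location science, rounding, variable fixing

## 1 | INTRODUCTION

In a max-min dispersion problem, one selects nodes so that the closest two are as far apart as possible. Versions of the problem differ in what the selection must achieve. In the $p$-dispersion problem it must contain $p$ nodes. In the capacitated dispersion problem (CDP) its total capacity must cover a demand. In the generalized dispersion problem (GDP) it must cover a demand and also respect a budget.

Under the triangle inequality, Ravi, Rosenkrantz, and Tayi [11] showed that $p$-dispersion has a 2-approximation and that any smaller ratio is NP-hard to achieve. The same authors introduced the versions with capacities and costs, and obtained ratio 2 for the CDP [14]. The GDP has since been treated with integer programming and metaheuristics [6, 8]. Landete, Peiró, and Yaman [5] compared and strengthened three families of formulations for the CDP, and noted that these can accommodate further constraints on the nodes. Their work leads to the question studied here: what can still be guaranteed once such constraints are added?

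The closest results concern counting constraints, where the nodes form $m$ groups and each group has a quota [10]. With exact quotas, Addanki et al. [1] obtained ratio $m+1$. Three recent papers remove the dependence of the ratio on $m$:

- Mahabadi, Narayanan, and Sivashankar [7] obtain ratio 6 in time $2^{O(m2^m)}\mathrm{poly}(n)$, and in time $2^{2^{O(m^2)}}\mathrm{poly}(n)$ for overlapping groups.
- Mestre, Trinh, and Wirth [9] obtain ratio 4 in time exponential in the size of the solution. They obtain ratio 2 when the quotas are large and may be slightly violated.
- Ansari et al. [2] obtain ratio 4 in polynomial time for fixed $m$, and ratio 2 for $m=2$. They ask whether ratio 2 is possible for every fixed $m$.

These methods exchange nodes with identical coefficients. When nodes carry capacities and costs, no two need be alike, and each may form a group of its own. We are not aware of an earlier constant ratio for the GDP in general metrics that respects both constraints, even with polynomially bounded data and quasi-polynomial time.

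We consider the following problem. We are given a set $V$ of $n\ge2$ nodes, metric distances $d_{ij}$, rational capacities $c_i$, and a demand $B$. Each node also has a *resource vector* $a_i\in\mathbb Z^m$ with $\|a_i\|_\infty\le W$, where $m,W\ge1$ are integers. For given bounds $b^-$ and $b^+$, possibly with infinite entries, the problem is

$$
\begin{aligned}
\max_{S\subseteq V}\ & \min_{i,j\in S:\,i\ne j} d_{ij},\\
\text{s.t.: }& \sum_{i\in S}c_i\ge B,\qquad b^-\le\sum_{i\in S}a_i\le b^+ .
\end{aligned}
\tag{1}
$$

The GDP is a special case with $m=1$. Let $\kappa\le n$ be the number of distinct capacities, and put
$$\lambda=m\log_2(2mW)+\log_2\kappa .$$

**Theorem 1.** *Suppose that the distances satisfy the triangle inequality. There is a deterministic algorithm that either correctly reports that (1) is infeasible or returns a feasible solution with at least half of the optimal value. Its running time is $n^{O(\lambda^8)}$ times a polynomial in the input size.*

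For fixed $m$ and $W\le n^{O(1)}$, the exponent is $O(\log^8n)$. In this range, 2 is the best ratio attainable in quasi-polynomial time, unless all of NP can be solved in such time. The side constraints therefore leave the approximation threshold of $p$-dispersion unchanged. For a fixed number of groups, overlapping or not, $\lambda$ is constant and the algorithm is polynomial, which answers the question in [2]. We do not obtain a pseudo-polynomial algorithm for general $W$.

The proof reserves a few nodes of an optimal solution, together with local exchanges at those nodes, and uses them to cancel a rounding error. There are two obstacles. The exchanges available at an optimal solution may all push the resources in the same direction. Also, there are too many different exchanges to reserve one of each kind. We handle both by repeatedly asking for an exchange from a carefully chosen set. If the optimal solution has none, we fix variables to zero and many kinds of exchange disappear. If it keeps supplying them, their subset sums imitate a symmetric random walk.

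Several ingredients come from elsewhere. The linear relaxation is the ball relaxation of [1], also studied in [9]. We round it with steps in the style of Frank and Wolfe [4] and an extreme point argument as in Beck and Fiala [3]. Reserving a structure that removes a final error is the absorbing method [13]. Our selection rule uses a potential from balancing games [15], in a way that resembles proofs of dense model theorems [12]. We also use the standard spanning property of maximal dissociated sets [16]. All the versions we need are proved below.

We first reduce Theorem 1 to a statement about graphs (Section 2). We then develop the rounding, the selection rule, and the variable-fixing procedure (Section 3). These are combined into the algorithm, whose consequences we derive (Section 4). We close with open questions.

## 2 | GENERAL RESULTS

For numbers or vectors $f_i$, we write $f(S)=\sum_{i\in S}f_i$, and $\chi^S$ denotes the incidence vector of $S$. In a graph, $N(v)$ is the set of neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $N[T]=\bigcup_{v\in T}N[v]$. A set of nodes is *stable* if no two of them are adjacent. A set $O$ is a *packing* if $|O\cap N[v]|\le1$ for every node $v$.

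For $\mu\in\mathbb Z^m\times\mathbb Q$, let $\bar\mu\in\mathbb Z^m$ be its *resource part*. We say that $\nu$ *dominates* $\mu$, written $\nu\succeq\mu$, if $\bar\nu=\bar\mu$ and the last coordinate of $\nu$ is at least that of $\mu$. This relation is transitive and is preserved under addition. We put $w_i=(a_i,c_i)$.

**Proposition 1.** *For $R\ge0$, let $G_R$ be the graph on $V$ in which distinct nodes $i,j$ are adjacent when $d_{ij}<R/2$. Every set of dispersion at least $R$ is a packing of $G_R$. Every stable set of $G_R$ has dispersion at least $R/2$.*

*Proof.* Two distinct nodes of $N[v]$ are at distance less than $R$, by the triangle inequality. The second assertion follows from the definition of $G_R$. ∎

Our main task is to prove the next statement.

**Theorem 2.** *Let $G$ be any graph on $V$, with vectors $w_i$ as above. In time $n^{O(\lambda^8)}$ times a polynomial in the input size, one can compute a list of stable sets such that, for every packing $O$, some listed set $S$ satisfies $w(S)\succeq w(O)$.*

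*Proof of Theorem 1 from Theorem 2.* Sets with at most one node have dispersion $+\infty$ by convention, and we check them directly. We then compute the list for $G_R$ for every distance value $R$, and return the best feasible set found, if there is one. If $O$ is optimal with finite value $R$, then $O$ is a packing of $G_R$. A listed set $S$ with $w(S)\succeq w(O)$ is feasible and has dispersion at least $R/2$. ∎

*Remark 1.* The hardness of ratios below 2 needs no side constraints [11]. Given a graph, use distance 1 for adjacent pairs, distance 2 for other pairs, and unit capacities. A ratio below 2 then decides whether the graph has a stable set of size $B$.

*Remark 2.* Some restriction on $W$ is needed. If $m=1$, $a_i=c_i$, and $b^+=B$, then feasibility of (1) is the subset sum problem, which is NP-complete for binary-encoded data. This also shows that the GDP already contains equality constraints.

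We now fix the parameters. For a positive integer $\ell$, put
$$
r=32\ell,\qquad \eta=\frac1{160r},\qquad M=12800\,r^2\ell,\qquad \alpha=\frac rM,\qquad K=48\ell^2 .
$$
In the sequel, $\ell$ is the smallest positive integer such that
$$
6\kappa^2(4WM+1)^m\le e^\ell. \tag{2}
$$

**Proposition 2.** *This integer exists, and $\max\{5,m\}\le\ell=O(\lambda)$.*

*Proof.* The lower bound is immediate from (2). The logarithm of the left-hand side of (2) is at most $2\ln\kappa+O(m\log(2W))+3m\ln\ell$. Since $3m\ln\ell\le3m\ln(6m)+\ell/2$, inequality (2) holds once $\ell$ is a sufficiently large multiple of $\lambda$. ∎

## 3 | ROUNDING AND VARIABLE FIXING

This section provides the three components of the algorithm. The first finds a stable set with nearly the required totals. The other two prepare the exchanges that correct it.

### 3.1 | Ball formulation

The incidence vector of every packing belongs to
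$$
P(G)=\{x\in\mathbb R_+^V:\ x(N[v])\le1\ \ \forall v\in V\}.
$$
We need to round points of $P(G)$ with an error that does not grow with $n$.

**Proposition 3.** *Let $x\in P(G)$ be rational, and let $Z$ be a rational $q\times n$ matrix with entries in $[-1,1]$, where $q\ge1$. In polynomial time, one can find a stable set $S$ with $\|Z\chi^S-Zx\|_\infty\le3q$.*

*Proof.* For disjoint stable sets $S$ and $T$, let $P(S,T)$ be the polytope of all $y\ge0$ that vanish outside $S\cup T$ and satisfy
$$
y_t\le1\quad\forall t\in T,\qquad y_s+y(N(s)\cap T)\le1\quad\forall s\in S.
$$
We maintain such a pair and a point $y\in P(S,T)$, starting from $S=T=\emptyset$ and $y=0$. We alternate two operations.

*Reduction.* We can ensure $|T|\le q$ without changing $Zy$. Replace $y$ by an extreme point of $\{y'\in P(S,T):Zy'=Zy\}$. If a node of $S\cup T$ has value zero, delete it and its inequality, and repeat.

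Eventually all coordinates in $S\cup T$ are positive. The extreme point is determined by $|S|+|T|$ tight constraints, of which at most $|S|+q$ are not of the form $y_t=1$. Hence at most $q$ nodes of $T$ have $y_t<1$. A node $t\in T$ with $y_t=1$ has no neighbor in $S$, since all $y_s$ are positive. We move all these nodes from $T$ to $S$.

*Improvement.* Let $C=\{z:\|z-Zx\|_\infty\le q\}$, and let $Zy+h$ be the Euclidean projection of $Zy$ onto $C$. We stop if $\|h\|_2\le1/2$. Otherwise, put $\gamma=Z^{\mathsf T}h$, and let $x'$ be obtained from $x$ by setting the coordinates in $N[T]$ to zero. Since $x(N[T])\le|T|\le q$, we have $Zx'\in C$. By the projection inequality,
$$
\gamma^{\mathsf T}(x'-y)=h^{\mathsf T}(Zx'-Zy)\ge\|h\|_2^2 .
$$
Let $S^+=\{s\in S:\gamma_s>0\}$, and define
$$
\Delta_0=\gamma(S^+)-\gamma^{\mathsf T}y,\qquad
\Delta_v=\gamma_v-\gamma(S^+\cap N[v])\quad\text{for }v\notin N[T].
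$$
Because $x'(N[s])\le1$ for every $s\in S^+$,
$$
\Delta_0+\sum_{v\notin N[T]}x'_v\Delta_v\ \ge\ \gamma^{\mathsf T}(x'-y)\ \ge\ \|h\|_2^2>\tfrac14 .
$$
As $0\le x'_v\le 1$, one of the numbers $\Delta_0,\Delta_v$ is at least $1/(8n)$. Put $\varepsilon=1/(8n^3q)$ and define a new point $\hat y$ as follows.

- If $\Delta_0\ge1/(8n)$, take $\hat y=(1-\varepsilon)y+\varepsilon\chi^{S^+}$.
- Otherwise, choose $v$ with $\Delta_v\ge1/(8n)$. Then $v\notin S$, since $\Delta_v\le0$ for $v\in S$. Add $v$ to $T$ with $\hat y_v=\varepsilon$. For $s\in S\cap N(v)$, set $\hat y_s=\max\{0,y_s-\varepsilon\}$, and delete $s$ from $S$ if $\hat y_s=0$. Leave the other coordinates unchanged.

In both cases, $S$ and $T$ remain disjoint and stable, and $\hat y\in P(S,T)$. Moreover, $\gamma^{\mathsf T}(\hat y-y)\ge\varepsilon/(8n)$ and $\|\hat y-y\|_\infty\le\varepsilon$. The squared distance from $Z\hat y$ to $C$ is therefore at most
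$$
\|h-Z(\hat y-y)\|_2^2\le\|h\|_2^2-\frac{\varepsilon}{4n}+\varepsilon^2n^2q=\|h\|_2^2-\frac1{64n^4q}.
$$
Initially $\|h\|_2^2\le n^2q$, so there are at most $64n^6q^2$ improvements. Each operation multiplies a common denominator of $y$ by an integer whose length is polynomial in the original input, namely $1/\varepsilon$ or a product of subdeterminants of the scaled constraint matrices. The procedure thus takes polynomial time.

At termination, $\|Zy-Zx\|_\infty\le q+1/2$. Setting the coordinates in $T$ to zero adds at most $q$ to this error. Next, replace $y$ by an extreme point of $\{y'\in[0,1]^S:Zy'=Zy\}$. It has at most $q$ fractional coordinates, and rounding them to the nearest integer adds at most $q/2$. We obtain a subset of $S$ with error at most $5q/2+1/2\le3q$. ∎

**Example 1.** No rounding of this relaxation can be exact with a bounded loss in dispersion. Take four nodes with capacities and costs both equal to $(3,4,5,5)$, and with demand and budget equal to 7. Let $d_{12}=\delta<1/2$ and let all other distances be 1. The only feasible set is $\{1,2\}$, with dispersion $\delta$. However, $x=(0,0,0.7,0.7)$ satisfies both constraints and belongs to $P(G_1)$.

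### 3.2 | A selection rule

Throughout this subsection, $H\subset\mathbb Z^m\times\mathbb Q$ is a nonempty set such that
$$
\|\bar\mu\|_\infty\le2W\quad\forall\mu\in H,\qquad |H|\le2\kappa^2(4W+1)^m. \tag{3}
$$
Let $\xi=\sigma\zeta$, where $\zeta$ is uniform on $H$ and $\sigma$ is an independent uniform sign. Let $\xi_k=\sigma_k\zeta_k$, for $k=0,\dots,M$, be independent copies of $\xi$. Independently, let $\beta_0,\dots,\beta_M$ be independent 0-1 variables of mean $\alpha$. Put
$$
X_0=\sum_{k=1}^M\beta_k\xi_k,\qquad \pi=\Pr(\bar X_0=0).
$$

**Proposition 4.** *We have $\pi\ge e^{-\ell}$, and $\Pr(\bar X_0=g)\le\pi$ for every $g\in\mathbb Z^m$. Moreover, at least $|H|/10$ elements $\mu\in H$ satisfy $\Pr(X_0\succeq\mu)\ge\pi/10$.*

*Proof.* Let $\phi$ be the distribution of the resource part of a sum of $M/2$ terms $\beta_k\xi_k$. It is symmetric, so the Cauchy–Schwarz inequality gives
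$$
\Pr(\bar X_0=g)=\sum_{g'}\phi(g')\phi(g-g')\le\sum_{g'}\phi(g')^2=\pi .
$$
The vector $\bar X_0$ takes at most $(4WM+1)^m\le e^\ell$ values. Hence $\pi\ge e^{-\ell}$.

Let $\theta$ be the average of $\Pr(X_0\succeq\mu)$ over $\mu\in H$. Put $Y=X_0+\beta_0\xi_0$, and let $I$ count the indices $k\in\{0,\dots,M\}$ with $\beta_k=1$ and $\sigma_k=-1$. The $M+1$ terms of $Y$ are exchangeable, so
$$
\mathbb E\big[I\cdot\mathbf 1_{\{Y\succeq0\}}\big]=(M+1)\Pr(\beta_0=1,\ \sigma_0=-1,\ X_0\succeq\zeta_0)=\theta\,\mathbb E I .
$$
It follows that
$$
\theta\ge\tfrac12\big(\Pr(Y\succeq0)-\Pr(I<\mathbb EI/2)\big).
$$
Since $Y$ is symmetric, $\Pr(Y\succeq0)\ge\frac12\Pr(\bar Y=0)\ge(1-\alpha)\pi/2\ge0.49\pi$. The variable $I$ is binomial with mean at least $r/2$. By the Chernoff bound,
$$
\Pr(I<\mathbb EI/2)\le e^{-\mathbb EI/8}\le e^{-2\ell}\le\pi/100 .
$$
Thus $\theta\ge\pi/5$. Each probability in the average $\theta$ is at most $\pi$, so at least a tenth of them are at least $\pi/10$. ∎

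We now replace the random vectors $\xi_k$, one at a time, by vectors that an adversary picks from sets of our choice. We specify a set $Q_0$, the adversary picks $\nu_1\in Q_0$, we specify $Q_1$, and so on. A sequence obtained in this way is called *admissible*.

**Proposition 5.** *There is a rule that assigns a set $Q_j\subseteq H\cup(-H)$ to each admissible sequence $\nu_1,\dots,\nu_j$, for $0\le j<M$, with the following properties.*

*(i) At least $\eta|H|/2$ elements $\mu\in H$ have $\mu\in Q_j$ or $-\mu\in Q_j$.*

*(ii) If $\nu_1,\dots,\nu_M$ is admissible, then at least $|H|/10$ elements of $H$ are each dominated by a sum of at most $2r$ of the vectors $\nu_k$, with distinct indices.*

*Each $Q_j$ can be computed in time $(2|H|)^{O(M)}$ times a polynomial in the encoding length of $H$.*

*Proof.* Consider the family $\mathcal E$ of test sets consisting of

- $\{\nu:\bar\nu=g\}$, for each $g\in\mathbb Z^m$ with $\|g\|_\infty\le2WM$;
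- $\{\nu:\nu\succeq\mu\}$, for each $\mu\in H$.

By (2) and (3), $2|\mathcal E|\le e^\ell$. Given $\nu_1,\dots,\nu_j$, put
$$
X_j=\sum_{k=1}^j\beta_k\nu_k+\sum_{k=j+1}^M\beta_k\xi_k .
$$
For $j<M$, let $X'_j=X_j-\beta_{j+1}\xi_{j+1}$. For $E\in\mathcal E$, define
$$
F_{j,E}(\nu)=\Pr(X_j'+\nu\in E),\qquad
f_{j,E}(\nu)=\frac{F_{j,E}(\nu)-\mathbb E F_{j,E}(\xi)}{2\pi}.
$$
Then $\mathbb Ef_{j,E}(\xi)=0$, and conditioning on $\beta_{j+1}$ gives
$$
\Pr(X_{j+1}\in E)-\Pr(X_j\in E)=2\alpha\pi f_{j,E}(\nu_{j+1}). \tag{4}
$$
For $s\in\{-1,1\}$, introduce the weights
$$
\omega_{j,E,s}=\prod_{k=0}^{j-1}\big(1+s\eta f_{k,E}(\nu_{k+1})\big),\qquad \Omega_j=\sum_{E,s}\omega_{j,E,s}.
$$
The rule is
$$
Q_j=\Big\{\nu\in H\cup(-H):\ \sum_{E,s}s\,\omega_{j,E,s}\,f_{j,E}(\nu)\le\eta\,\Omega_j\Big\}. \tag{5}
$$
All these quantities are rational. Enumerating the outcomes of the random variables computes them exactly in the stated time.

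We claim that every admissible sequence of length $j\le M$ satisfies
$$
|\Pr(X_j\in E)-\Pr(X_0\in E)|\le\pi/20\qquad\forall E\in\mathcal E. \tag{6}
$$
First observe that, for $j<M$, inequality (6) implies $|f_{j,E}|\le1$. Indeed, together with Proposition 4, it gives
$$
\Pr(\bar X'_j=g)\le\frac{\Pr(\bar X_j=g)}{1-\alpha}\le2\pi
$$
for every $g$, where the probabilities vanish if $\|g\|_\infty>2WM$. All vectors in a test set have the same resource part, so $0\le F_{j,E}\le2\pi$.

We prove (6) by induction, the case $j=0$ being trivial. Suppose that it holds for all indices $k<j$. Then $|f_{k,E}|\le1$ for these indices, and all weights up to index $j$ are positive. By (5), $\Omega_{k+1}\le(1+\eta^2)\Omega_k$. Hence
$$
\ln\omega_{j,E,s}\le\ln\Omega_j\le\ell+\eta^2M .
$$
Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, with both signs $s$, we get
$$
\Big|\sum_{k<j}f_{k,E}(\nu_{k+1})\Big|\le\frac\ell\eta+2\eta M .
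$$
By (4), the left-hand side of (6) is at most
$$
\pi\Big(\frac{2r\ell}{\eta M}+4\eta r\Big)=\pi\Big(\frac1{40}+\frac1{40}\Big).
$$
This proves the claim.

For (i), divide the sum in (5) by $\Omega_j$ and evaluate it at $\nu=\xi$. The resulting random variable has mean zero, is at least $-1$, and exceeds $\eta$ when $\xi\notin Q_j$. Therefore $\Pr(\xi\in Q_j)\ge\eta/(1+\eta)\ge\eta/2$, which implies (i).

For (ii), let $\mu$ be one of the elements given by Proposition 4. By (6), $\Pr(X_M\succeq\mu)\ge\pi/20$. On the other hand, Markov's inequality applied to $2^{\beta_1+\dots+\beta_M}$ gives
$$
\Pr\Big(\sum_{k=1}^M\beta_k>2r\Big)\le(1+\alpha)^M4^{-r}\le(e/4)^r\le e^{-2\ell}<\pi/20 .
$$
So some outcome has $X_M=\sum_k\beta_k\nu_k\succeq\mu$ with at most $2r$ nonzero coefficients. ∎

### 3.3 | Switches and banks

We maintain a set $U$ of available nodes, initially $V$, which only shrinks. A *switch* of $G[U]$ is a pair $(v,J)$, where $v\in U$ and $J\subseteq N(v)\cap U$ is a stable set with $|J|\le2$. The node $v$ is its *center*. *Flipping* the switch means selecting $J$ instead of $v$, and the *effect* of doing so is $w(J)-w_v$. Each switch has a type and a *label*:

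| $J$ | Type | Label | Effect |
|---|---|---|---|
| $\{u\}$ | I | $w_u-w_v$ | $w_u-w_v$ |
| $\emptyset$ | II | $-w_v$ | $-w_v$ |
| $\{u,u'\}$ | II | $w_v$ | $w_u+w_{u'}-w_v$ |

In the last row the label and the effect differ. We will compensate for this with switches of type I.

For a type $\tau$, let $\Lambda_\tau(U)$ be the set of vectors $\mu$ such that both $\mu$ and $-\mu$ are labels of type $\tau$ switches of $G[U]$. This set can only shrink as $U$ shrinks. It satisfies (3) and has at most $2n^2$ elements.

To *reserve* a switch $(v,J)$, we record it and delete $N[\{v\}\cup J]$ from $U$. A *bank* is a collection of reserved switches. A bank *covers* $\mu$ if the labels of at most $2r$ of its switches add up to a vector that dominates $\mu$. Algorithm 1 builds one bank by branching.

**Algorithm 1.** Procedure BANK($\tau$)

1. Start with an empty bank.
2. Let $H$ be the set of vectors in $\Lambda_\tau(U)$ that the bank does not cover. If $H=\emptyset$, stop.
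3. For $j=0,\dots,M-1$, keeping $H$ fixed, compute $Q_j$ by Proposition 5 and branch over the following alternatives.
   - (a) Choose a type $\tau$ switch of $G[U]$ with label in $Q_j$. Reserve it, add it to the bank, and let $\nu_{j+1}$ be its label.
   - (b) Fix to zero, that is, delete from $U$, the centers of all type $\tau$ switches of $G[U]$ with label in $Q_j$. Go to step 2.
4. Go to step 2.

**Proposition 6.** *Along every branch, Algorithm 1 stops after $O(\ell^5)$ branchings, each with at most $n^3+1$ alternatives. When it stops, the bank covers every vector in $\Lambda_\tau(U)$.*

*Proof.* There are at most $n^3$ switches, and the last assertion is the stopping condition. Call one execution of step 3 a *round*. The sets $H$ of successive rounds are nested.

If a round ends with (b), no remaining type $\tau$ switch has its label in $Q_j$. By Proposition 5(i), at least $\eta|H|/2$ elements of $H$ have then left $\Lambda_\tau(U)$. If the round ends after $M$ reservations, Proposition 5(ii) shows that at least $|H|/10$ elements of $H$ are now covered.

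In either case, $|H|$ is multiplied by at most $1-\eta/2$. Initially $|H|<e^\ell$, so there are at most $2\ell/\eta=O(\ell^2)$ rounds. Each has at most $M=O(\ell^3)$ branchings. ∎

We run BANK(I) $4rK$ times and afterwards run BANK(II) $K$ times. Each run starts with the set $U$ left by the previous one. Let $\mathcal T$ be the resulting search tree. Its depth is $O(rK\ell^5)=O(\ell^8)$, so it has $n^{O(\ell^8)}$ nodes.

**Proposition 7.** *For every packing $O$, there is a leaf of $\mathcal T$ at which $O$ is the disjoint union of $O\cap U$ and the set of centers of the reserved switches.*

*Proof.* The property holds at the root. At each branching, take an alternative (a) whose center belongs to $O$ if there is one, and take (b) otherwise. In the latter case, no node of $O$ is deleted. In the former, let $(v,J)$ be the reserved switch. For each $u\in\{v\}\cup J$, the set $N[u]$ contains $v\in O$, and hence contains no other node of $O$. So $v$ is the only node of $O$ that leaves $U$. ∎

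At a leaf, call $v\in U$ a *fork* if it has two nonadjacent neighbors in $U$. Define the symmetric set
$$
\mathcal D=\{w_u-w_v:\ u,v\in U\text{ adjacent}\}\ \cup\ \{\pm w_v:\ v\text{ is a fork}\}.
$$

**Proposition 8.** *At any leaf, let $\mu$ be a sum of at most $K$ elements of $\mathcal D$, with repetitions allowed. Then there is a set of reserved switches whose total effect dominates $\mu$.*

*Proof.* We treat the terms separately and never use a bank twice.

A term $w_u-w_v$, with $u,v\in U$ adjacent, belongs to $\Lambda_{\mathrm I}(U)$. Every type I bank therefore covers it. Labels and effects coincide for this type, so one such bank suffices.

A term $\pm w_v$, with $v$ a fork, belongs to $\Lambda_{\mathrm{II}}(U)$. From one type II bank, choose at most $2r$ switches whose total label dominates the term. Suppose that one of them is $(s,\{u,u'\})$. Its label and its effect are related by
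$$
w_s=(w_u+w_{u'}-w_s)+(w_s-w_u)+(w_s-w_{u'}).
$$
The nodes $s,u,u'$ were still available after all type I banks had been built. Hence every type I bank covers both $w_s-w_u$ and $w_s-w_{u'}$. We use one type I bank for each of these two vectors. The effect of $(s,\{u,u'\})$ plus the effects of the switches taken from these two banks then dominates the label $w_s$.

Each term uses at most one type II bank and at most $4r$ type I banks, so there are enough banks. ∎

## 4 | SOLUTION PROCEDURE

We now describe the computation at the leaves of $\mathcal T$, prove Theorem 2, and apply the result to particular dispersion models.

### 4.1 | The algorithm and its analysis

Fix a leaf. Let $U_0$ be the union of the connected components of $G[U]$ that are cliques, and let $U_1=U\setminus U_0$. The cliques will be handled by dynamic programming. On $U_1$ we round, using coordinates in which a small error is a short sum of elements of $\mathcal D$.

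**Proposition 9.** *One can find $\mu_1,\dots,\mu_D\in\mathcal D$ with $0\le D<2\ell$, integers $z_{kv}\in[-2,2]$, and rationals $\rho_v$ such that*
$$
w_v=\sum_{k=1}^Dz_{kv}\mu_k+(0,\rho_v)\qquad\forall v\in U_1. \tag{7}
$$
*Each vector $\pm(0,\rho_v)$ is a sum of at most $2(D+1)$ elements of $\mathcal D$. The computation takes time $2^{O(\ell)}$ times a polynomial in the input size.*

*Proof.* Greedily choose a maximal family $\mu_1,\dots,\mu_D$ in $\mathcal D$ whose resource parts have $2^D$ distinct subset sums. If $D\ge2\ell$, its first $2\ell$ members would give $4^\ell\le(8\ell W+1)^m\le e^\ell$, which is impossible.

Adding any other $\mu\in\mathcal D$ creates two different subsets whose resource parts have the same sum. Exactly one of these subsets contains $\mu$. Thus, for every $\mu\in\mathcal D$, the vector $\bar\mu$ is a combination of $\bar\mu_1,\dots,\bar\mu_D$ with coefficients in $\{-1,0,1\}$. We find such a combination by enumeration.

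Now let $v\in U_1$. If $v$ is a fork, then $w_v\in\mathcal D$. Otherwise $N[v]\cap U$ is a clique, so it is not the whole component of $v$. Some node is then at distance two from $v$ in $G[U]$, and so $v$ has a neighbor $u$ that is a fork. In this case $w_v=(w_v-w_u)+w_u$.

In both cases $w_v$ is a sum of at most two elements of $\mathcal D$. This gives the integers $z_{kv}$, and (7) defines $\rho_v$. Solving (7) for $(0,\rho_v)$ expresses that vector with at most $2+2D$ elements of $\mathcal D$. The same holds for its negative, since $\mathcal D=-\mathcal D$. ∎

Write $Z=(z_{kv})$, $q=D+1$, and $\rho^*=\max_{v\in U_1}|\rho_v|$, with $\rho^*=0$ if $U_1=\emptyset$.

**Algorithm 2.** Construction of the list

At each leaf of $\mathcal T$, and for each $t\in\{-2n,\dots,2n\}^D$, do the following.

1. Solve $\max\{\rho^{\mathsf T}x:\ x\in P(G[U_1]),\ Zx=t\}$. If this program is infeasible, skip $t$.
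2. Round an optimal $x$ to a stable set $S_t\subseteq U_1$ by Proposition 3. Use the $D$ rows of $Z/2$ and the row $\rho/\rho^*$, taken as zero if $\rho^*=0$. If $U_1=\emptyset$, take $S_t=\emptyset$.
3. Consider the sets formed by $S_t$, at most one node of each component of $G[U_0]$, and either $\{v\}$ or $J$ for each reserved switch $(v,J)$. For every resource vector attained by such a set, add one of maximum capacity to the list.

*Proof of Theorem 2.* When $(v,J)$ is reserved, all of $N[\{v\}\cup J]$ is deleted. Hence different reserved switches are disjoint and have no edges between them. They are also disjoint from the final set $U$ and have no edges to it. Every listed set is therefore stable.

Let $O$ be a packing, and consider the leaf given by Proposition 7. Put $O_1=O\cap U_1$ and $t=Z\chi^{O_1}$. The vector $\chi^{O_1}$ is feasible in step 1. By Proposition 3, the integer vector $h=t-Z\chi^{S_t}$ and the set $S_t$ satisfy
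$$
\|h\|_\infty\le6q,\qquad \rho(S_t)\ge\rho(O_1)-3q\rho^* .
$$
Define
$$
\mu=\sum_{k=1}^Dh_k\mu_k+3q\,(0,\rho^*).
$$
By (7), $w(S_t)+\mu\succeq w(O_1)$. By Proposition 9, $\mu$ is a sum of at most
$$
6qD+6q^2\le12q^2\le48\ell^2=K
$$
elements of $\mathcal D$. Proposition 8 thus supplies reserved switches whose total effect dominates $\mu$.

Start from $O$, which contains the centers of all reserved switches. Replace $O_1$ by $S_t$ and flip the switches just obtained. The resulting set $S'$ satisfies
$$
w(S')\succeq w(O)-w(O_1)+w(S_t)+\mu\succeq w(O).
$$
Since $O$ has at most one node in each clique, $S'$ is among the sets considered in step 3. The list therefore contains a set $S$ with $w(S)\succeq w(S')\succeq w(O)$.

It remains to bound the running time, omitting polynomial factors in the input size. The tree has $n^{O(\ell^8)}$ nodes, and each set $Q_j$ is computed in time $n^{O(\ell^3)}$. At a leaf there are $n^{O(\ell)}$ vectors $t$. Step 3 is a multiple-choice knapsack recursion: it processes the cliques and switches in turn and keeps the largest capacity for each partial resource vector. There are at most $(2nW+1)^m=n^{O(\ell)}$ such vectors. Proposition 2 completes the proof. ∎

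*Remark 3.* The list does not depend on $B$, $b^-$, or $b^+$. Theorem 1 therefore remains true if the bounds in (1) are replaced by any polynomially checkable condition on $\sum_{i\in S}a_i$, linear or not.

### 4.2 | Consequences

Distances are metric throughout this subsection, and polynomial factors in the input size are omitted. Taking $m=1$ in Theorem 1 gives the following.

**Corollary 1.** *The metric GDP with rational capacities and integer costs in $[0,W]$ has a 2-approximation that satisfies both the demand and the budget and runs in time $n^{O(\log^8(nW))}$.*

For binary-encoded costs, it is enough to relax the budgets slightly.

**Corollary 2.** *Consider a feasible instance of the metric CDP with a fixed number of positive budgets and nonnegative rational costs, and let $0<\varepsilon<1$. In time $n^{O(\log^8(n/\varepsilon))}$, one can find a set that covers the demand, uses at most $1+\varepsilon$ times each budget, and has at least half of the optimal dispersion.*

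*Proof.* Delete every node whose cost alone exceeds a budget. For each budget $b_k$, replace the costs $a_{ki}$ by $\lfloor na_{ki}/(\varepsilon b_k)\rfloor$ and the budget by $n/\varepsilon$. Feasible sets remain feasible. A set within the new budget has original cost at most $(\varepsilon b_k/n)(n/\varepsilon+n)=(1+\varepsilon)b_k$. Apply Theorem 1 with $W=\lceil n/\varepsilon\rceil$. ∎

**Corollary 3.** *For fixed $m$ and $W$, problem (1) with metric distances and arbitrary rational capacities has a polynomial-time 2-approximation.*

*Proof.* Define $\ell$ as if $\kappa=1$, and replace Algorithm 1 by the following procedure. For each $g\in\{-2W,\dots,2W\}^m$, branch over reserving one type $\tau$ switch whose label has resource part $g$, or reserving none. Then delete the centers of all remaining type $\tau$ switches whose labels have resource part $g$ and are not dominated by the reserved label. If none was reserved, delete the centers of all type $\tau$ switches whose labels have resource part $g$.

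The resulting bank covers $\Lambda_\tau(U)$. Proposition 7 still holds: among the eligible switches centered in $O$, reserve one whose label has the largest last coordinate, and reserve none if there is no such switch. The rest of the proof is unchanged, and the depth of the tree now depends only on $m$ and $W$. ∎

In particular, dispersion with lower and upper quotas on a fixed number of possibly overlapping groups has a polynomial-time 2-approximation, even with an additional capacity constraint. This improves the ratios 4 and 6 of [2, 7] for that case, although our exponent of $n$, unlike that of [7], depends on the number of groups.

## 5 | CONCLUDING REMARKS

We have shown that a fixed number of linear side constraints with polynomially bounded integer coefficients does not worsen the ratio attainable for metric capacitated dispersion, provided quasi-polynomial time is allowed. The ratio is 2, and no constraint has to be relaxed. The result is theoretical: the constants are large, the exponent has not been optimized, and the algorithm is not meant to compete in practice with the formulations of [5].

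Two questions remain open. The first is whether ratio 2 can be obtained in time $(nW)^{f(m)}$ for some function $f$, which would give a pseudo-polynomial algorithm for the GDP. The second is whether a small-scale version of Algorithm 1, which branches on the exchanges available at a solution, can help exact methods for these problems.
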